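\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\opRe}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\h}{\mathbf{h}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Output tracking: the one-dimensional heat equation and its three-point discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-dimensional heat equation with constant coefficients, a Dirichlet control at one end and the flux at the other end as output, together with its three-point semi-discretizations. Every output of the heat equation is an output of each discrete system, and we ask when the discrete controls which produce it converge in $L^2(0,\infty)$. On uniform meshes this happens exactly for the outputs in an explicit Gevrey class of order $2$. This class is smaller than the set of all outputs, its radius being larger by the factor $\kappa \approx 1.0813$. For outputs in this class, convergence holds on all meshes whose largest step tends to zero. Some outputs are lost along every sequence of meshes with $N$ cells and largest step $o(N^{-1/2})$. This order is sharp: none is lost on the meshes given by the discrete arcsine law, whose largest step is asymptotic to $(\pi N)^{-1/2}$.
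\end{abstract}

\section{Introduction}
This paper is about the heat equation
\begin{equation}\label{eq:heat}
\left\lbrace \begin{array}{rcl l}
z_t(t,x) &=& z_{xx}(t,x), & t>0,\quad 0<x<1,\\
z(t,0) &=& 0, & t>0,\\
z(t,1) &=& u(t), & t>0,\\
z(0,x) &=& 0, & 0<x<1,\\
y(t) &=& z_x(t,0), & t>0,
\end{array}\right.
\end{equation}
and its finite difference approximations. A \textit{mesh} is a subdivision $0=x_0<\dots<x_N=1$ with $N\geq 2$. We identify it with its list of steps $\h=(h_1,\dots,h_N)$, where $h_j=x_j-x_{j-1}$, and we put $|\h|=\max_j h_j$ and $m_j=(h_j+h_{j+1})/2$. The three-point scheme on $\h$ is
\begin{equation}\label{eq:scheme}
\left\lbrace \begin{array}{l}
\displaystyle m_j\dot z_j=\frac{z_{j+1}-z_j}{h_{j+1}}-\frac{z_j-z_{j-1}}{h_j},\qquad z_j(0)=0,\qquad 1\leq j\leq N-1,\\[3mm]
z_0=0,\qquad z_N=u,\qquad y=z_1/h_1.
\end{array}\right.
\end{equation}
Davron \cite{davron} describes the range of the map $u\mapsto y$ in two separate settings: finite dimensional systems, such as \eqref{eq:scheme}, and irrational single-input single-output transfer functions, such as that of \eqref{eq:heat}. We ask whether the second tracking problem is the limit of the first. On uniform meshes it is not, and our first goal is to identify the outputs which survive the limit. Our second goal is to find how far from uniform the meshes must be for all the outputs to survive.

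Throughout, $c$ and $C$ are positive constants which may change from line to line. Unless a dependence is indicated they are absolute, as are the constants implied by $\asymp$ and $O(\cdot)$.

\subsection{Uniform meshes}
\subsubsection{Problem statement}
Let $C^\infty_{(0)}$ be the set of smooth functions on $\mathbb{R}$ which vanish on $(-\infty,0]$. The transfer function of \eqref{eq:heat} is $1/P$, where
\[
P(s)=\frac{\sinh\sqrt s}{\sqrt s}=\prod_{l\geq 1}\left(1+\frac{s}{\pi^2l^2}\right).
\]
Let $\mathcal{Y}$ be the set of outputs of \eqref{eq:heat} for $u\in L^2(0,\infty)$. By the results of Davron and Lissy \cite[Proposition 6 and Theorem 7]{davron_lissy}, see also \cite[Corollary 8]{davron}, it consists of the $y\in C^\infty_{(0)}$ with
\begin{equation}\label{eq:Y}
\sum_{n=0}^\infty\left(\frac{\|y^{(n)}\|_{L^2(0,\infty)}}{(2n)!\,2^n(1+n)^{3/4}}\right)^2<\infty .
\end{equation}
Each $y\in\mathcal{Y}$ comes from exactly one control $u$.

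The transfer function of \eqref{eq:scheme} is $1/P_\h$, where $P_\h$ is a polynomial of degree $N-1$ (see \S\ref{sec:elem}). Hence every $y\in C^\infty_{(0)}$ is the output of \eqref{eq:scheme} for exactly one control,
\[
u_\h:=P_\h(d/dt)\,y .
\]
For the uniform mesh $h_j=1/N$ we write $P_N$ and $u_N$. Our question is the following: for which $y$ do the controls $u_\h$ stay bounded, or converge, when the mesh is refined?

\subsubsection{Main results}
The answer involves the constant
\begin{equation}\label{eq:kappa}
\kappa:=\max_{\beta>0}\frac{\beta\sqrt{\cosh\beta}}{\sinh\beta}\approx 1.0813 .
\end{equation}
The maximum is attained at a single point $\alpha\approx 1.6061$ (Lemma \ref{lem:g}). For $0<\tau\leq\infty$ we put
\[
R:=\frac{\kappa}{\sqrt2},\qquad M_n:=\frac{(2n)!}{R^{2n}}(1+n)^{1/2},\qquad [y]_\tau:=\sup_{n\geq 0}\frac{\|y^{(n)}\|_{L^2(0,\tau)}}{M_n}.
\]

\begin{Theorem}\label{theo:main}
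For every $y\in C^\infty_{(0)}$ we have, in $[0,\infty]$,
\begin{equation}\label{eq:main}
c\,[y]_\infty\ \leq\ \sup_{N}\|u_N\|_{L^2(0,\infty)}\ \leq\ \sup_{\h}\|u_\h\|_{L^2(0,\infty)}\ \leq\ C\,[y]_\infty ,
\end{equation}
where the last supremum runs over all meshes. Moreover, the three statements below are equivalent.
\begin{enumerate}
\item The sequence $(u_N)$ converges in $L^2(0,\infty)$.
\item $y\in\mathcal{Y}$, and $u_\h\to u$ in $L^2(0,\infty)$ as $|\h|\to0$.
\item All the derivatives of $y$ lie in $L^2(0,\infty)$, and $\|y^{(n)}\|_{L^2(0,\infty)}=o(M_n)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\begin{itemize}
\item Condition \eqref{eq:Y} defines a Gevrey class of order $2$ and radius $1/\sqrt2\approx0.7071$. Discretization raises the required radius to $R\approx0.7646$, and replaces the sum by a supremum.
\item By \eqref{eq:main}, the uniform meshes form the worst family. An output whose controls are bounded on them has bounded controls on all meshes.
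\end{itemize}
\end{Remark}

The same class governs the problem on a finite horizon.

\begin{Corollary}\label{coro:local}
For $0<\tau<\tau'<\infty$ and $y\in C^\infty_{(0)}$,
\[
c\,[y]_\tau\ \leq\ \sup_{N}\|u_N\|_{L^2(0,\tau)}\ \leq\ \sup_{\h}\|u_\h\|_{L^2(0,\tau)}\ \leq\ C(\tau,\tau')\,[y]_{\tau'} .
\]
\end{Corollary}

Very natural signals are among those which are lost. Consider, up to a constant factor, the flux at distance $d>0$ from an instantaneous point source on the line:
\[
y_d(t):=\frac{d}{2\sqrt\pi}\,t^{-3/2}e^{-d^2/(4t)},\qquad t>0 .
\]

\begin{Proposition}\label{prop:kernel}
We have $y_d\in\mathcal{Y}$ if and only if $d>1$. The corresponding controls $u_N$ converge in $L^2(0,\infty)$ if and only if $d\geq\kappa$. If $1<d<\kappa$ and $\tau>0$, then for all large $N$,
\[
\|u_N\|_{L^2(0,\tau)}\geq c\,N^{-1/4}(\kappa/d)^{\alpha N}.
\]
\end{Proposition}

\subsection{Non-uniform meshes}
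Theorem \ref{theo:main} leaves room for special meshes to do better. We measure the quality of a mesh by
\[
K(\h):=\sup_{y\in\mathcal{Y}\setminus\{0\}}\frac{\|u_\h\|_{L^2(0,\infty)}}{\|u\|_{L^2(0,\infty)}} .
\]

\begin{Theorem}\label{theo:lower}
Every mesh with $N$ cells satisfies
\[
K(\h)\geq\exp\left(\frac{c}{N|\h|^2}-1\right).
\]
Consequently, along any sequence of meshes with $N|\h|^2\to0$, the controls $u_\h$ are unbounded in $L^2(0,\infty)$ whenever $y$ is the output of a control $u$ in a certain residual subset of $L^2(0,\infty)$.
\end{Theorem}

This rules out, for instance, the images of the uniform meshes under a fixed Lipschitz homeomorphism of $[0,1]$. To recover all the outputs, some cells must have length at least of order $N^{-1/2}$. That order is enough.

\begin{Theorem}\label{theo:arcsine}
Let $\omega_j:=4^{-j}\binom{2j}{j}$ and consider, for $N\geq2$, the mesh given by the discrete arcsine law,
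\begin{equation}\label{eq:arcsine}
h_j=\omega_{j-1}\,\omega_{N-j},\qquad 1\leq j\leq N .
\end{equation}
Then $K(\h)\leq2$. As $N\to\infty$ we have $N|\h|^2\to1/\pi$, and $u_\h\to u$ in $L^2(0,\infty)$ for every $y\in\mathcal{Y}$.
\end{Theorem}

\section{Uniform meshes}
This section contains the proofs of Theorem \ref{theo:main}, Corollary \ref{coro:local} and Proposition \ref{prop:kernel}. Most of the work goes into the last inequality of \eqref{eq:main}, which compares an arbitrary mesh with the uniform ones.

\subsection{Literature}
The flatness method expresses the control of the heat equation as a series in the derivatives of the output, see Laroche, Martin and Rouchon \cite{lmr}. Martin, Rosier and Rouchon \cite{mrr} apply it to outputs which are Gevrey of order $2$ and radius $>1$. The exact set of outputs, with the radius $1/\sqrt2$, was found in \cite{davron_lissy}, and the method was extended to other transfer functions in \cite{davron}. These two papers do not consider discretization.

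Computing the control by inverting a finite difference scheme was proposed by Ollivier and Sedoglavic \cite{ollivier} and developed by Utz, Meurer and Kugi \cite{utz}. The work closest to ours is that of Chatterjee and Natarajan \cite{chatterjee}. They prove that the discrete controls converge in $C^1[0,\tau]$ on uniform meshes when $y$ is Gevrey of order strictly less than $2$. They allow piecewise $C^1$ coefficients and general boundary conditions, which we do not. We know of no earlier necessary condition for convergence, nor of an earlier example of an output of \eqref{eq:heat} for which it fails. The failure contrasts with null controllability, which holds uniformly with respect to $N$ on uniform meshes by a theorem of L\'opez and Zuazua \cite{lopez}.

Several of our tools have a history. At one fixed frequency $\xi$, maximizing $|P_\h(i\xi)|$ is close to the problem of arranging a given resistance and capacity inside a wall so as to damp a periodic temperature. This problem is studied in building physics, see \textit{e.g.} \cite{ciampi}, and we claim no priority for the idea that evenly spaced lumps are extremal. What we need is a bound on all frequencies at once (Proposition \ref{prop:stable}). The subharmonic functions we use are of the kind attached to comb domains, see the survey \cite{comb}. Finally, staggered grids which reproduce the first eigenvalues exactly, and their arcsine profile, come from the optimal grids of Borcea, Druskin and Knizhnerman \cite{bd,bdk}. The auxiliary scheme of \S\ref{sec:arcsine} is of this type, and its operator is that of the Hahn polynomials \cite{karlin}. Our contribution there is the uniform tracking bound for the ordinary scheme \eqref{eq:scheme}, together with the optimality of the step size.

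\subsection{Some elementary facts}\label{sec:elem}
Put $q_j=(z_j-z_{j-1})/h_j$. After a Laplace transform, \eqref{eq:scheme} reads
\begin{equation}\label{eq:rec}
\hat z_j=\hat z_{j-1}+h_j\hat q_j,\qquad \hat q_{j+1}=\hat q_j+sm_j\hat z_j,\qquad \hat z_0=0,\qquad \hat q_1=\hat y .
\end{equation}
Hence $\hat u=\hat z_N=P_\h(s)\hat y$, where $P_\h$ has degree $N-1$ and $P_\h(0)=1$. Its zeros are the $-\lambda_l$, where $\lambda_1<\dots<\lambda_{N-1}$ are the eigenvalues associated with the Rayleigh quotient
\begin{equation}\label{eq:rayleigh}
\sum_{j=1}^N\frac{|z_j-z_{j-1}|^2}{h_j}\Big/\sum_{j=1}^{N-1}m_j|z_j|^2,\qquad z_0=z_N=0 .
\end{equation}
For any positive masses $m_j$ these eigenvalues are positive, and they are simple because $z_1$ determines the eigenvector. In particular,
\begin{equation}\label{eq:en}
|P_\h(i\xi)|^2=\prod_{l=1}^{N-1}\left(1+\frac{\xi^2}{\lambda_l^2}\right)=\sum_{n=0}^{N-1}e_n(\h)\,\xi^{2n},\qquad e_n(\h)>0,\quad \xi\in\mathbb{R}.
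\end{equation}

Now write $s=k^2$ and introduce
\[
A(\epsilon)=\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix},\qquad B(\epsilon)=\begin{pmatrix}1&0\\\epsilon&1\end{pmatrix},\qquad T_j=B(kh_j/2)A(kh_j)B(kh_j/2),\qquad T=T_N\cdots T_1 .
\]
The recursion \eqref{eq:rec} acts on the vector $(k\hat z,\hat q)$ by the matrices $A(kh_j)$ and $B(km_j)$. The two outer factors $B$ of $T$ do not affect its upper right entry, so that
\begin{equation}\label{eq:T12}
kP_\h(k^2)=T_{12}(k).
\end{equation}
With the symmetric orthogonal matrix $U=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ we put $W=UTU=W_N\cdots W_1$. A computation gives
\begin{equation}\label{eq:Wj}
W_j=UT_jU=\begin{pmatrix}E(\epsilon_j)&\epsilon_j^3/8\\-\epsilon_j^3/8&E(-\epsilon_j)\end{pmatrix},\qquad \epsilon_j=kh_j,\qquad E(\epsilon)=1+\epsilon+\frac{\epsilon^2}2+\frac{\epsilon^3}8 .
\end{equation}
The Euclidean operator norm of $A(\epsilon)$ and of $B(\epsilon)$ is $\exp\operatorname{arsinh}(|\epsilon|/2)$, so $\|W_j\|\leq e^{|\epsilon_j|}$. For $|\epsilon_j|\leq1$ we also have $W_j=\operatorname{diag}(e^{\epsilon_j},e^{-\epsilon_j})+O(|\epsilon_j|^3)$. A telescoping sum then shows that $T_{12}(k)\to\sinh k$ locally uniformly as $|\h|\to0$, whence
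\begin{equation}\label{eq:consistent}
P_\h\to P\quad\text{locally uniformly on $\mathbb{C}$ as $|\h|\to0$.}
\end{equation}

\begin{Definition}
We denote by $\mathcal{V}$ the set of subharmonic functions $v$ on $\mathbb{C}$ which are harmonic on $\mathbb{C}\setminus(-\infty,0]$ and satisfy $0\leq v(s)\leq\sqrt{|s|}$ for all $s$. For $v\in\mathcal{V}$ and $r>0$ we put
\[
\psi_v(r):=v(ir^2)/r .
\]
\end{Definition}

For $\varrho>0$, the rescaling $v\mapsto v(\varrho^2\,\cdot)/\varrho$ preserves $\mathcal{V}$ and turns $\psi_v$ into $\psi_v(\varrho\,\cdot)$.

\begin{Lemma}\label{lem:v}
For every mesh there is $v\in\mathcal{V}$ such that $|P_\h(ir^2)|\leq 2r^{-1}e^{r\psi_v(r)}$ for all $r>0$.
\end{Lemma}

\begin{proof}
Let $a(k):=W_{11}(k)$. It is a polynomial with $|a(k)|\leq e^{|k|}$. By \eqref{eq:Wj}, changing $k$ into $-k$ amounts to exchanging the two coordinates, so $W_{22}(k)=a(-k)$.

Let $\opRe k\geq0$. When $\opRe\epsilon\geq0$, neither $A(\epsilon)$ nor $B(\epsilon)$ decreases the form $\opRe(X_1\overline{X_2})$ on $\mathbb{C}^2$. Both $T$ and its transpose are products of such matrices. With $X=UY$ we obtain that
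\begin{equation}\label{eq:passive}
W,\ W^T\text{ and the }W_j\text{ do not decrease the form }|Y_1|^2-|Y_2|^2 .
\end{equation}
Taking $Y=(1,0)$ shows that $|W_{21}|^2$ and $|W_{12}|^2$ are at most $|a|^2-1$, and in particular $|a|\geq1$. Since $\det W=1$, we get $|a||W_{22}|\leq1+|W_{12}W_{21}|\leq|a|^2$. Thus all the entries of $W$ are bounded by $|a|$, and $|T_{12}|\leq2|a|$.

Define $v(k^2):=\max(\log|a(k)|,\log|a(-k)|)$. By the above, $v(k^2)=\log|a(k)|\in[0,|k|]$ when $\opRe k\geq0$. So $v$ is continuous on $\mathbb{C}$ and harmonic off $(-\infty,0]$. Away from $0$ it is locally a maximum of two subharmonic functions, and at $0$ it attains its minimum. Hence $v\in\mathcal{V}$, and \eqref{eq:T12} gives the bound.
\end{proof}

\subsection{An extremal problem}
The map $w(s)=\sqrt{s/(s+4)}$ sends $\mathbb{C}\setminus[-4,0]$ conformally onto $\{\opRe w>0\}\setminus\{1\}$. Its inverse is $s(w)=4w^2/(1-w^2)$. On $\mathbb{C}\setminus(-\infty,0]$ we put $\theta=2\artanh w$, so that
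\[
\cosh\theta(s)=1+s/2,\qquad s\,\theta'(s)=w(s).
\]
The function $g=\opRe\theta=\log|(1+w)/(1-w)|$ is the Green function of $\mathbb{C}\setminus[-4,0]$ with pole at infinity, which we extend by $0$. It belongs to $\mathcal{V}$, because
\begin{equation}\label{eq:coshg}
\cosh g(s)=\frac{|s|+|s+4|}{4}\leq1+\frac{|s|}2\leq\cosh\sqrt{|s|}.
\end{equation}

\begin{Lemma}\label{lem:g}
The maximum in \eqref{eq:kappa} is attained at a single point $\alpha$, and we have $\alpha<2$ and $\kappa>1$. The function $\psi_g$ has a single maximum point $r_*$, with
\[
\psi_g(r_*)=R,\qquad \psi_g''(r_*)<0,\qquad g(ir_*^2)=Rr_*=\alpha .
\]
The point $p:=w(ir_*^2)$ satisfies $\opRe p=\alpha/2$ and $2\opRe(p^2)>|p|^2$.
\end{Lemma}

\begin{proof}
Put $\beta=g(ir^2)$. By \eqref{eq:coshg} we have $r^2=2\sinh^2\beta/\cosh\beta$. Hence $r\mapsto\beta$ is a diffeomorphism of $(0,\infty)$ and
\[
\sqrt2\,\psi_g(r)=\frac{\beta\sqrt{\cosh\beta}}{\sinh\beta}.
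\]
The right side tends to $1$ as $\beta\to0$. Its logarithmic derivative is $1/\beta-1/G(\beta)$, where
\[
G(\beta)=\frac{2\sinh2\beta}{3+\cosh2\beta},\qquad G'(\beta)-1=\frac{(\cosh2\beta-1)(5-\cosh2\beta)}{(3+\cosh2\beta)^2}.
\]
Thus $G(\beta)-\beta$ starts from $0$, increases until $\cosh2\beta=5$, and then decreases to $-\infty$. It has one positive zero $\alpha$. This zero is simple, and it satisfies $\cosh2\alpha>5$ and $\alpha=G(\alpha)<2$. This proves the claims on $\alpha$, $\kappa$ and $\psi_g$.

Since $s\theta'=w$, the equation $\psi_g'(r_*)=0$ reads $2\opRe p=\alpha$. Finally, $p^2=ir_*^2/(4+ir_*^2)$ gives
\[
\frac{\opRe(p^2)}{|p|^2}=\frac{r_*^2}{\sqrt{16+r_*^4}}=\frac{\cosh2\alpha-1}{\cosh2\alpha+3}>\frac12 .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:extremal}
Every $v\in\mathcal{V}$ satisfies $\psi_v\leq R$. If $\psi_v(r_*)=R$, then $v=g$ on $\mathbb{C}\setminus(-\infty,0]$.
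\end{Lemma}

\begin{proof}
By rescaling, it suffices to prove that $v(ir_*^2)\leq\alpha$ and to examine the case of equality. The function $v$ has order less than $1$ and vanishes at $0$. By Hadamard's theorem for subharmonic functions \cite[\S4.2]{hayman}, it is the canonical potential of its Riesz measure:
\[
v(s)=\int_{(0,\infty)}\log|1+s/\lambda|\,d\nu(\lambda),\qquad \nu\geq0 .
\]
Jensen's formula gives $\nu((0,\lambda])\leq\sqrt{e\lambda}$. We also note that $v(\bar s)=v(s)$.

Let $x_\lambda=\sqrt{\max(0,1-4/\lambda)}\in[0,1)$. We factor
\[
1+\frac{s(w)}\lambda=Q_\lambda(w)\,\frac{(1+w)(1-x_\lambda w)}{(1-w)(1+x_\lambda w)},\qquad
(1+w)^2Q_\lambda(w)=\begin{cases}(1+x_\lambda w)^2,&\lambda>4,\\ 1+(4/\lambda-1)w^2,&\lambda\leq4.\end{cases}
\]
The second factor has modulus $1$ on $i\mathbb{R}$. The rational function $Q_\lambda$ has no zero or pole in $\{\opRe w>0\}$. Hence $\log|Q_\lambda|$ is the Poisson integral of its boundary values, which are $\log|1+s(it)/\lambda|$. These are bounded above by the $\nu$-integrable function $\log(1+4/\lambda)$, so Fubini's theorem applies. Let $\gamma(t):=v(s(it))$, an even nonnegative function. For $\opRe w>0$ and $w\notin[1,\infty)$ we obtain
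\begin{equation}\label{eq:riesz}
v(s(w))=\frac1\pi\int_\mathbb{R}\frac{\opRe w}{|w-it|^2}\,\gamma(t)\,dt+2\int\opRe\big(\artanh w-\artanh(x_\lambda w)\big)\,d\nu(\lambda).
\end{equation}

First take $w\in(0,1)$. The left side is at most $2w/\sqrt{1-w^2}$, and the last integrand is at least $w(1-x_\lambda)$. Dividing by $w$ and letting $w\to0$, we find by monotone convergence
\[
\frac1\pi\int_\mathbb{R}\frac{\gamma(t)}{t^2}\,dt+2\int(1-x_\lambda)\,d\nu(\lambda)\leq2 .
\]
We multiply this by $\opRe p=\alpha/2$ and subtract \eqref{eq:riesz} at $w=p$, using that $\gamma$ is even. With $f(x):=\opRe(\artanh(px)-px)$ this gives
\begin{equation}\label{eq:dual}
\alpha-v(ir_*^2)\geq\frac{\alpha}{2\pi}\int_\mathbb{R}\left(\frac1{t^2}-\frac{t^2+|p|^2}{|t^2+p^2|^2}\right)\gamma(t)\,dt+2\int\big(f(x_\lambda)-f(1)\big)\,d\nu(\lambda).
\end{equation}

Let $b:=2\opRe(p^2)-|p|^2$, which is positive by Lemma \ref{lem:g}. The first kernel in \eqref{eq:dual} equals
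\[
\frac{bt^2+|p|^4}{t^2|t^2+p^2|^2}>0 .
\]
For the second one, we have $f(0)=0$ and $f(1)=g(ir_*^2)/2-\opRe p=0$. Since $\opRe(p^3)=b\opRe p$,
\[
f'(x)=\opRe\frac{p^3x^2}{1-p^2x^2}=\frac{x^2\,(b-|p|^4x^2)\opRe p}{|1-p^2x^2|^2}.
\]
So $f'$ is positive near $0^+$ and changes sign at most once, which forces $f>0$ on $(0,1)$. Hence $v(ir_*^2)\leq\alpha$.

In case of equality, $\gamma=0$ almost everywhere and $\nu((4,\infty))=0$. Then \eqref{eq:riesz} says that $v$ is a multiple of $g$ off $(-\infty,0]$. The value at $ir_*^2$ shows that the factor is $1$.
\end{proof}

The next result says that a given $v$ can be nearly extremal around one frequency only.

\begin{Proposition}\label{prop:stable}
There is $c>0$ such that, for every $v\in\mathcal{V}$, some $r_0>0$ satisfies
\[
\psi_v(r)\leq R-c\min\big(1,\log^2(r/r_0)\big),\qquad r>0 .
\]
\end{Proposition}

\begin{proof}
We begin with a bound at low frequencies. The function $k\mapsto v(k^2)$ is nonnegative and harmonic on $\{\opRe k>0\}$, and symmetric under conjugation. By Herglotz's theorem,
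\[
v(k^2)=\opRe k\left(\mu_\infty+\int_\mathbb{R}\frac{d\mu(t)}{|k-it|^2}\right),
\]
with $\mu_\infty\geq0$ and $\mu$ an even nonnegative measure. Therefore
\[
\frac{v(r^2)}r=\mu_\infty+\int\frac{d\mu(t)}{r^2+t^2},\qquad \sqrt2\,\psi_v(r)=\mu_\infty+\int\frac{r^2+t^2}{r^4+t^4}\,d\mu(t).
\]
The first quantity is nonincreasing in $r$ and at most $1$, so $\mu_\infty+\int t^{-2}d\mu\leq1$. The sum of the two kernels is at most $2/t^2$. We deduce that
\begin{equation}\label{eq:low}
\sqrt2\,\psi_v(r)\leq2-v(r_1^2)/r_1,\qquad 0<r\leq r_1 .
\end{equation}

Put $\Psi_v(t)=\psi_v(r_*e^t)$, and fix $\delta\in(0,1)$ such that $\Psi_g''<0$ on $[-\delta,\delta]$. We claim that for some $\varepsilon>0$, every $v\in\mathcal{V}$ with $\Psi_v(0)>R-\varepsilon$ satisfies
\begin{equation}\label{eq:claim}
\Psi_v''\leq-\varepsilon\ \text{ on }[-\delta,\delta],\qquad \Psi_v\leq R-\varepsilon\ \text{ on }(-\infty,-\delta].
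\end{equation}
If not, let $v_j$ be a counterexample for $\varepsilon=1/j$. A locally uniformly bounded sequence of subharmonic functions has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function \cite[Theorem 4.1.9]{hormander}. We pass to such a subsequence, whose limit lies in $\mathcal{V}$. Off $(-\infty,0]$ the functions are harmonic, so they converge locally uniformly with all their derivatives. By Lemma \ref{lem:extremal} the limit there is $g$.

Since $g(r^2)/r\to1$ as $r\to0$ and $\kappa>1$, we can fix $r_1<r_*e^{-\delta}$ with $2-g(r_1^2)/r_1<\kappa$. For large $j$ the following three inequalities hold, with a margin independent of $j$:
\[
\Psi_{v_j}''<0\ \text{ on }[-\delta,\delta],\qquad \psi_{v_j}<R\ \text{ on }[r_1,r_*e^{-\delta}],\qquad \psi_{v_j}<R\ \text{ on }(0,r_1].
\]
The first two follow from the convergence to $g$, and the third from \eqref{eq:low}. This contradicts the choice of $v_j$ and proves the claim.

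Now let $v\in\mathcal{V}$ and $I=\{t:\Psi_v(t)>R-\varepsilon\}$. If $I$ is empty, any $r_0$ will do. Otherwise, by rescaling, \eqref{eq:claim} applies around each point of $I$. Its second part shows that any two points of $I$ are less than $\delta$ apart. Hence $\Psi_v$ attains its maximum at some $t_0\in I$, and $\Psi_v\leq R-\varepsilon$ outside $[t_0-\delta,t_0+\delta]$. Inside this interval, the first part of \eqref{eq:claim} gives $\Psi_v(t)\leq R-\varepsilon(t-t_0)^2/2$. We take $r_0=r_*e^{t_0}$ and $c=\varepsilon/2$.
\end{proof}

\subsection{Proof of the main result}
We first prove two lemmas, one for each outer inequality of \eqref{eq:main}. Stirling's formula gives
\begin{equation}\label{eq:stirling}
M_n^2\asymp\frac{\Gamma(4n+5/2)}{(2R)^{4n+5/2}}=\int_0^\infty r^{4n+3/2}e^{-2Rr}dr,\qquad M_n\asymp\left(\frac{2n+1}{eR}\right)^{2n+1}=\max_{r>0}\,r^{2n+1}e^{-Rr}.
\end{equation}

\begin{Lemma}\label{lem:upper}
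For every mesh and every measurable $f:\mathbb{R}\to\mathbb{C}$,
\[
\|P_\h(i\xi)f\|_{L^2(\mathbb{R})}\leq C\sup_{n\geq0}\frac{\|\xi^nf\|_{L^2(\mathbb{R})}}{M_n}.
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:en} it is enough to bound $\sum_ne_n(\h)M_n^2$. Using \eqref{eq:stirling}, Lemma \ref{lem:v} and Proposition \ref{prop:stable},
\[
\sum_ne_n(\h)M_n^2\asymp\int_0^\infty|P_\h(ir^2)|^2r^{3/2}e^{-2Rr}dr\leq4\int_0^\infty e^{-2cr\min(1,\log^2(r/r_0))}\frac{dr}{\sqrt r}.
\]
The region $|\log(r/r_0)|\geq1$ contributes at most $4\int_0^\infty e^{-2cr}r^{-1/2}dr$. In the remaining region we set $r=r_0e^t$. The contribution is then at most $C\sqrt{r_0}\int_\mathbb{R}e^{-2cr_0t^2/e}dt$, which does not depend on $r_0$.
\end{proof}

\begin{Lemma}\label{lem:lower}
If $N$ is large enough and the integer $n$ satisfies $|n-\alpha N/2|\leq1$, then
\begin{equation}\label{eq:monomial}
|\xi|^n\leq CM_n|P_N(i\xi)|,\qquad \xi\in\mathbb{R}.
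\end{equation}
\end{Lemma}

\begin{proof}
On the uniform mesh, the solution of \eqref{eq:rec} is proportional to $\hat z_j=\sinh(j\theta)$ with $\theta=\theta(s/N^2)$. Hence
\[
P_N(s)=\frac{\sinh N\theta}{N\sinh\theta},\qquad \lambda_l=4N^2\sin^2\frac{l\pi}{2N}.
\]
Let $r=Nr_*$, $\theta_*=\theta(ir_*^2)$ and $\phi(t)=\log|P_N(ir^2e^t)|$. By Lemma \ref{lem:g},
\[
\phi(0)=Rr-\log r+O(1),\qquad \phi'(0)=\opRe\big[(N\coth N\theta_*-\coth\theta_*)\,p\big]=n+O(1).
\]
By \eqref{eq:en}, with $\xi=r^2e^t$,
\[
\phi''(t)=\sum_l\frac{2\xi^2\lambda_l^2}{(\xi^2+\lambda_l^2)^2}>0 .
\]
At least half of the $\lambda_l$ lie in $[2N^2,4N^2]$, so $\phi''\geq cN$ on $[-1,1]$. For large $N$, the convex function $\phi(t)-nt$ therefore has its minimum in $[-1,1]$. By convexity this minimum is at least $\phi(0)-C$. In other words,
\[
|P_N(i\xi)|\geq c\,r^{-1}e^{Rr}\,(|\xi|/r^2)^n,\qquad \xi\in\mathbb{R},
\]
and the second part of \eqref{eq:stirling} concludes.
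\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Write $\mathcal{F}$ for the Fourier transform. The last inequality of \eqref{eq:main} is Lemma \ref{lem:upper} with $f=\mathcal{F}y$.

For the first one, we attach to each $n$ an integer $N(n)$ for which \eqref{eq:monomial} holds. For large $n$ we take $N(n)=\lceil2n/\alpha\rceil$, which is allowed because $\alpha<2$. For the finitely many other $n$ we take $N(n)=n+2$ and enlarge $C$.

Let $(n,N)$ satisfy \eqref{eq:monomial}, let $0<\tau\leq\infty$, and assume that $u_N\in L^2(0,\tau)$. The control $1_{(0,\tau)}u_N$ produces an output $\tilde y$ of \eqref{eq:scheme} which agrees with $y$ on $(0,\tau)$. As the scheme is stable, $\mathcal{F}\tilde y=\mathcal{F}(1_{(0,\tau)}u_N)/P_N(i\xi)$. Plancherel's theorem gives
\begin{equation}\label{eq:local}
\|y^{(n)}\|_{L^2(0,\tau)}\leq\|\tilde y^{(n)}\|_{L^2(\mathbb{R})}\leq CM_n\|u_N\|_{L^2(0,\tau)}.
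\end{equation}
With $\tau=\infty$ this completes the proof of \eqref{eq:main}.

The implication $2\Rightarrow1$ is clear. Assume 1. By \eqref{eq:local}, applied with $N$ large, $y^{(n)}\in L^2(0,\infty)$ for all large $n$. Also $y\in L^2(0,\infty)$ because $|P_N(i\xi)|\geq1$, so all the derivatives of $y$ are square integrable. For $\Xi>0$, \eqref{eq:monomial} gives
\[
\frac{\|\xi^n\mathcal{F}y\|_{L^2}}{M_n}\leq\frac{\Xi^n}{M_n}\|\mathcal{F}y\|_{L^2}+C\|\mathcal{F}u_{N(n)}\|_{L^2(|\xi|>\Xi)} .
\]
We let $n\to\infty$, using that $(u_N)$ converges, and then $\Xi\to\infty$. This gives 3.

Assume 3. For each $n$, the quantity $\|\xi^n\mathcal{F}y\|_{L^2(|\xi|>\Xi)}/M_n$ tends to $0$ as $\Xi\to\infty$. It is dominated by a null sequence in $n$, so the convergence is uniform in $n$. By Lemma \ref{lem:upper},
\[
\sup_\h\|P_\h(i\xi)\mathcal{F}y\|_{L^2(|\xi|>\Xi)}\longrightarrow0,\qquad \Xi\to\infty .
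\]
Together with \eqref{eq:consistent} and Fatou's lemma, this shows that $P_\h(i\xi)\mathcal{F}y\to P(i\xi)\mathcal{F}y$ in $L^2(\mathbb{R})$ as $|\h|\to0$. So $u_\h$ converges to some $u\in L^2(0,\infty)$ with $\mathcal{F}y=\mathcal{F}u/P(i\xi)$, which is 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:local}]
The first inequality follows from \eqref{eq:local}. For the last one, take a cutoff $\chi$ equal to $1$ on $[0,\tau]$ and supported in $(-1,\tau')$, with $|\chi^{(j)}|\leq D^{j+1}j!^{3/2}$ for some $D=D(\tau,\tau')$. We have
\[
\binom nj\frac{M_{n-j}}{M_n}\leq\binom nj\binom{2n}{2j}^{-1}\frac{R^{2j}}{(2j)!}\leq\frac{R^{2j}}{(2j)!}.
\]
Leibniz's rule thus gives $[\chi y]_\infty\leq[y]_{\tau'}\sum_jD^{j+1}j!^{3/2}R^{2j}/(2j)!$, and the series converges. The discrete controls of $y$ and of $\chi y$ agree on $(0,\tau)$, so it remains to apply \eqref{eq:main} to $\chi y$.
\end{proof}

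\subsection{An application}
We prove Proposition \ref{prop:kernel}. The Laplace transform of $y_d$ is $e^{-d\sqrt s}$, hence
\[
\|y_d^{(n)}\|_{L^2(0,\infty)}^2=\frac1\pi\int_0^\infty\xi^{2n}e^{-d\sqrt{2\xi}}d\xi=\frac2\pi\,\frac{(4n+1)!}{(\sqrt2\,d)^{4n+2}} .
\]
By \eqref{eq:stirling},
\begin{equation}\label{eq:yd}
\frac{\|y_d^{(n)}\|_{L^2(0,\infty)}}{M_n}\asymp d^{-1}(1+n)^{-1/4}(\kappa/d)^{2n}.
\end{equation}
The general term of \eqref{eq:Y} is then comparable to $d^{-4n-2}/(1+n)$, so $y_d\in\mathcal{Y}$ exactly when $d>1$. Statement 3 of Theorem \ref{theo:main} holds exactly when $d\geq\kappa$.

Let $1<d<\kappa$. The function $y_d$ is holomorphic on $\{\opRe t>0\}$, where $|y_d(t)|\leq C|t|^{-3/2}$. Cauchy's inequalities on discs of radius $t/2$ give $\|y_d^{(n)}\|_{L^2(\tau,\infty)}\leq C(\tau)\,n!\,(2/\tau)^n$, which is $o(M_n)$. So for large $n$, \eqref{eq:yd} remains true with $L^2(0,\tau)$ in place of $L^2(0,\infty)$. We conclude by \eqref{eq:local} with $n=\lceil\alpha N/2\rceil$. \qed

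\section{Non-uniform meshes}
We now prove Theorems \ref{theo:lower} and \ref{theo:arcsine}. Put $F:=P_\h/P$, so that $\hat u_\h=F\hat u$ for $y\in\mathcal{Y}$. The function $F$ is holomorphic and has no zero near $\{\opRe s\geq0\}$, and it tends to $0$ at infinity in this half plane. By the Paley--Wiener theorem and the maximum principle,
\[
K(\h)=\sup_{\opRe s\geq0}|F(s)|=\sup_{\xi\in\mathbb{R}}|F(i\xi)|\geq F(0)=1 .
\]

\subsection{A low frequency expansion}
\begin{Lemma}\label{lem:expansion}
There are $\delta_0,C_0>0$ with the following property. If $0<\delta\leq\delta_0$, $|k|=\delta/|\h|$ and $|\arg k|\leq\pi/4$, then
\[
\Big|\log|F(k^2)|+\frac{\opRe(k^3)}{24}\sum_jh_j^3\Big|\leq C_0\,\delta\,|k|^3\sum_jh_j^3+C(\delta).
\]
\end{Lemma}

\begin{proof}
Write $W_j\cdots W_1(1,-1)^T=a_j(1,\rho_j)^T$, with $a_0=1$ and $\rho_0=-1$. By \eqref{eq:passive} this is possible, with $a_j\neq0$ and $|\rho_j|\leq1$. By \eqref{eq:T12} we have $2kP_\h(k^2)=a_N(1+\rho_N)$, that is
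\begin{equation}\label{eq:F}
F(k^2)=a_Ne^{-k}\,\frac{1+\rho_N}{1-e^{-2k}} .
\end{equation}
We have $|\epsilon_j|\leq\delta$ and $\log E(\epsilon)=\epsilon-\epsilon^3/24+O(|\epsilon|^4)$. For small $\delta_0$, \eqref{eq:Wj} therefore gives
\[
\log\left|\frac{a_j}{a_{j-1}}\right|=\opRe\Big(\epsilon_j-\frac{\epsilon_j^3}{24}\Big)+O\big(|\epsilon_j|^3(\delta+|\rho_{j-1}|)\big),\qquad \rho_j=e^{-2\epsilon_j}\rho_{j-1}+O(|\epsilon_j|^3).
\]
Now $|e^{-2\epsilon_j}|\leq e^{-|\epsilon_j|}$ and $|\epsilon_j|^3\leq2\delta^2(1-e^{-|\epsilon_j|})$. An induction and a telescoping sum yield, respectively,
\[
|\rho_j|\leq e^{-|k|x_j}+C\delta^2,\qquad \sum_j|\epsilon_j|^3e^{-|k|x_{j-1}}\leq2\delta^2 .
\]
Summing over $j$, we find
\[
\log|a_Ne^{-k}|=-\frac1{24}\opRe\sum_j\epsilon_j^3+O\Big(1+\delta\sum_j|\epsilon_j|^3\Big).
\]
Since $|k|\geq\delta$, both $|\rho_N|$ and $|e^{-2k}|$ are at most $e^{-\delta}+C\delta^2$, which is less than $1$ for small $\delta_0$. So the modulus of the last factor of \eqref{eq:F} is bounded above and below in terms of $\delta$ only.
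\end{proof}

\subsection{Proof of Theorem \ref{theo:lower}}
We estimate the nonnegative harmonic function $\Phi:=\log K(\h)-\log|F|$ at one point of the right half plane, first from above and then from below. Fix $\delta\leq\min(\delta_0,1)$ with $C_0\delta\leq1/48$, and put
\[
\sigma=\delta^2/|\h|^2,\qquad S=\sigma^{3/2}\sum_jh_j^3 .
\]
Lemma \ref{lem:expansion}, with $\arg k=\pi/4$ and then with $\arg k=0$, gives
\[
\log K(\h)\geq\log|F(i\sigma)|\geq\Big(\frac1{24\sqrt2}-\frac1{48}\Big)S-C,\qquad -\log|F(\sigma)|\leq\frac S{16}+C .
\]
Eliminating $S$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(\sigma)\leq C\big(1+\log K(\h)\big).
\end{equation}

Next let $k=re^{i\pi/4}$. We have $\|T_j\|\leq(1+rh_j)^3$, so $\|T\|\leq(1+r/N)^{3N}$ by the inequality of arithmetic and geometric means. Hence
\[
|F(ir^2)|=\left|\frac{T_{12}(k)}{\sinh k}\right|\leq\frac{(1+r/N)^{3N}}{\sinh(r/\sqrt2)}\leq e^{-r/2},\qquad r\geq\Lambda N,
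\]
for an absolute constant $\Lambda\geq1$. Thus $\Phi(i\xi)\geq\sqrt\xi/2$ for $\xi\geq\Lambda^2N^2$. A nonnegative harmonic function which is continuous up to the boundary dominates the Poisson integral of its boundary values. Since $|\h|\geq1/N$, we have $\sigma\leq N^2$, and so
\[
\Phi(\sigma)\geq\frac1\pi\int_{\Lambda^2N^2}^\infty\frac{\sigma}{\sigma^2+\xi^2}\,\frac{\sqrt\xi}2\,d\xi\geq\frac{\sigma}{2\pi\Lambda N}=\frac{\delta^2}{2\pi\Lambda}\,\frac1{N|\h|^2}.
\]
With \eqref{eq:Phi} this is the claimed bound. The last assertion of the theorem is the Banach--Steinhaus theorem, applied to the operators $u\mapsto u_\h$. \qed

\subsection{Proof of Theorem \ref{theo:arcsine}}\label{sec:arcsine}
Squaring the series $\sum_j\omega_jx^j=(1-x)^{-1/2}$ shows that the steps \eqref{eq:arcsine} add up to $1$. The ratio $\omega_j/\omega_{j-1}=(j-\frac12)/j$ increases with $j$, so $\omega_i\omega_j\leq\omega_{i+j}$. Hence $|\h|=\omega_{N-1}\sim(\pi N)^{-1/2}$.

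We shall compare the masses $m_j$ with
\[
m_j^\circ:=\frac1{\pi^2j(N-j)\,\omega_j\,\omega_{N-j}},\qquad 1\leq j\leq N-1 .
\]

\begin{Lemma}\label{lem:hahn}
With the steps \eqref{eq:arcsine} and the masses $m_j^\circ$, the eigenvalues associated with \eqref{eq:rayleigh} are $\pi^2l^2$, $1\leq l\leq N-1$.
\end{Lemma}

\begin{proof}
Let $z$ be an eigenvector for the eigenvalue $\lambda$, and let $q_j=(z_j-z_{j-1})/h_j$. Then $q\neq0$ and $q_{j+1}-q_j=-\lambda m_j^\circ z_j$. We divide by $m_j^\circ$, take differences and divide by $h_j$. This gives $\pi^2\mathcal{L}q=-\lambda q$, where
\[
(\mathcal{L}q)_j=(j-\tfrac12)(N-j)(q_{j+1}-q_j)+(j-1)(N-j+\tfrac12)(q_{j-1}-q_j),\qquad 1\leq j\leq N .
\]
The terms containing $q_0$ and $q_{N+1}$ have a zero coefficient. The two coefficients of $\mathcal{L}$ differ by $(N+1)/2-j$, and their sum has leading term $-2j^2$. So $\mathcal{L}$ maps $j^l$ to $-l^2j^l$ plus a polynomial in $j$ of lower degree. Its eigenvalues on $\mathbb{C}^N$ are therefore the $-l^2$, $0\leq l\leq N-1$. The $N-1$ numbers $\lambda$ are positive and distinct, and the result follows.
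\end{proof}

\begin{Lemma}\label{lem:masses}
There are numbers $\eta_j>1$, $j\geq1$, such that $\prod_{j\geq1}\eta_j\leq\sqrt2$ and $m_j\leq\eta_j\,\eta_{N-j}\,m_j^\circ$.
\end{Lemma}

\begin{proof}
The sequence $(j+\frac14)\omega_j^2$ is increasing, because $(j+\frac14)(j-\frac12)^2=(j-\frac34)j^2+\frac1{16}$. Its limit is $1/\pi$, which gives the classical bound $\pi j\omega_j^2\leq4j/(4j+1)$. With $i=N-j$ we have
\[
\frac{m_j}{m_j^\circ}=(\pi j\omega_j^2)(\pi i\omega_i^2)\left(1+\frac1{4j-2}+\frac1{4i-2}\right)\leq\eta_j\eta_i,
\]
where
\[
\eta_j:=\frac{4j}{4j+1}\left(1+\frac1{4j-2}\right)=1+\frac2{(4j+1)(4j-2)} .
\]
Finally, $\eta_1=6/5$ and $\eta_j\leq1+1/(8j(j-1))$ for $j\geq2$. Hence $\prod_j\eta_j\leq\frac65e^{1/8}<\sqrt2$.
\end{proof}

Let $\lambda_l'$ be the eigenvalues associated with \eqref{eq:rayleigh} for the masses $m_j'=\eta_j\eta_{N-j}m_j^\circ$. These masses dominate both $m_j$ and $m_j^\circ$. By the min-max principle, $\lambda_l'\leq\min(\lambda_l,\pi^2l^2)$, and so
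\[
\left|1+\frac{i\xi}{\lambda_l}\right|\leq\left|1+\frac{i\xi}{\lambda_l'}\right|\leq\frac{\pi^2l^2}{\lambda_l'}\left|1+\frac{i\xi}{\pi^2l^2}\right|,\qquad \xi\in\mathbb{R}.
\]
The product of the eigenvalues times the product of the masses is the determinant of the numerator of \eqref{eq:rayleigh}, which does not depend on the masses. Therefore
\[
\prod_{l=1}^{N-1}\frac{\pi^2l^2}{\lambda_l'}=\prod_{j=1}^{N-1}\frac{m_j'}{m_j^\circ}\leq2,\qquad |P_\h(i\xi)|\leq2\prod_{l=1}^{N-1}\left|1+\frac{i\xi}{\pi^2l^2}\right|\leq2|P(i\xi)| .
\]
This is $K(\h)\leq2$. By \eqref{eq:consistent}, $F(i\xi)\to1$ for every $\xi$ as $N\to\infty$. Dominated convergence then gives $u_\h\to u$ in $L^2(0,\infty)$ for every $y\in\mathcal{Y}$. \qed

\begin{thebibliography}{99}

\bibitem{bd} L. Borcea and V. Druskin, Optimal finite difference grids for direct and inverse Sturm--Liouville problems, \textit{Inverse Problems} 18 (2002), 979--1001.

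\bibitem{bdk} L. Borcea, V. Druskin and L. Knizhnerman, On the continuum limit of a discrete inverse spectral problem on optimal finite difference grids, \textit{Comm. Pure Appl. Math.} 58 (2005), 1231--1279.

\bibitem{chatterjee} S. Chatterjee and V. Natarajan, Motion planning for parabolic equations using flatness and finite-difference approximations, arXiv:2305.12404.

\bibitem{ciampi} M. Ciampi, F. Leccese and G. Tuoni, Multi-layered walls design to optimize building-plant interaction, \textit{Int. J. Thermal Sciences} 43 (2004), 417--429.

\bibitem{davron} L. Davron, Output tracking: an application for irrational SISO transfer functions and a survey for MIMO systems, arXiv preprint, August 2026.

\bibitem{davron_lissy} L. Davron and P. Lissy, Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2, arXiv:2511.07326, version of December 2025.

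\bibitem{comb} A. Eremenko and P. Yuditskii, Comb functions, \textit{Contemp. Math.} 578 (2012), 99--118.

\bibitem{hayman} W. K. Hayman and P. B. Kennedy, \textit{Subharmonic Functions}, Vol. 1, Academic Press, 1976.

\bibitem{hormander} L. H\"ormander, \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{karlin} S. Karlin and J. L. McGregor, The Hahn polynomials, formulas and an application, \textit{Scripta Math.} 26 (1961), 33--46.

\bibitem{lmr} B. Laroche, P. Martin and P. Rouchon, Motion planning for the heat equation, \textit{Int. J. Robust Nonlinear Control} 10 (2000), 629--643.

\bibitem{lopez} A. L\'opez and E. Zuazua, Some new results related to the null controllability of the 1-d heat equation, \textit{S\'eminaire \'Equations aux D\'eriv\'ees Partielles} 1997--1998, \'Ecole Polytechnique, Exp. VIII.

\bibitem{mrr} P. Martin, L. Rosier and P. Rouchon, On the reachable states for the boundary control of the heat equation, \textit{Appl. Math. Res. Express} (2016), 181--216.

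\bibitem{ollivier} F. Ollivier and A. Sedoglavic, A generalization of flatness to nonlinear systems of partial differential equations. Application to the command of a flexible rod, \textit{Proc. 5th IFAC Symposium on Nonlinear Control Systems}, 2001.

\bibitem{utz} T. Utz, T. Meurer and A. Kugi, Trajectory planning for quasilinear parabolic distributed parameter systems based on finite-difference semi-discretisations, \textit{Int. J. Control} 83 (2010), 1093--1106.

\end{thebibliography}
\end{document}
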